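# Minimax Conditioning of Equivalent Brownian RKHS Representations: The Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

For Brownian-regularized least squares on a grid of $G$ cells in $[-A,A]$, Mohammadigohari and Camps-Valls proved that increment coordinates have condition number at most $1+R$, where $R=A/\rho$ and $\rho$ is the regularization weight. We determine the best guarantee available from any equivalent coordinates chosen before the samples are seen. With one scalar step size, the minimax condition number is exactly $1+R$. With one step size per coordinate, it is
$$\Theta\big(\max\{1,\;R^{2/3},\;R/G\}\big),$$
with absolute constants. The upper bound is attained by two-level coordinates, with step sizes computed from a histogram of the inputs. The lower bound holds for every basis. Increment and spectral coordinates remain at order $1+R$ even with optimal coordinatewise steps. We also find the minimax order for Matérn kernels of every smoothness in every dimension.

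## 1 Introduction

The functions and the norm of a reproducing kernel Hilbert space (RKHS) do not depend on coordinates, but the speed of gradient descent does. Mohammadigohari and Camps-Valls (2026) study this dependence for nodal, increment, and spectral coordinates of a finite Brownian RKHS. Their quantitative result, Proposition 4 of that paper, is
$$\kappa_2(\mathbf H_{\rm inc})\le 1+A/\rho \tag{1}$$
for every grid and every sample. They also show that coordinatewise adaptivity, in the form of Adam, can distinguish orthogonally related bases. They note two limitations: (1) is not uniform in $A$ and $\rho$, and the Adam result does not rank coordinates. We ask which fixed coordinates are best when each coordinate may have its own step size.

Optimal diagonal scaling of a given matrix is a classical problem (Forsythe and Straus, 1955; Qu et al., 2022). Gorinova et al. (2019) use it to compare centered and non-centered coordinates of a two-variable Gaussian model. Our problem has an additional outer minimization, over one basis that must serve all samples.

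Better bounds than ours are known under other rules. If the sample is replaced by Lebesgue measure, diagonally scaled wavelet bases are uniformly well conditioned (Dahmen and Kunoth, 1992; Černá and Finěk, 2017). Redundant multilevel systems (Bramble et al., 1990) handle piecewise-constant densities resolved by a coarse mesh, up to a logarithmic factor (Kolev et al., 2014). Preconditioners for kernel ridge regression build non-diagonal matrices from the data (Rudi et al., 2017; Díaz et al., 2023). None of these treats one fixed basis with arbitrary samples. For that setting, (1) is the best mesh-independent bound we know of.

The coordinates we use have classical ingredients. They form a hierarchical basis started from an intermediate mesh (Yserentant, 1986), and are close to the staging variables of path-integral simulation (Tuckerman et al., 1993). The new points are the sample-uniform bound, the choice of mesh, and the proof that no other basis has a better order.

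The contributions are:

1. explicit coordinates and step sizes with condition number at most $10\max\{1,R^{2/3},R/G\}$ for every sample;
2. a lower bound of the same order for all equivalent coordinates, and a proof that (1) is exactly minimax for scalar steps;
3. a ranking of nodal, increment, and spectral coordinates under optimal coordinatewise steps, and a sharp trade-off between conditioning the regularizer and conditioning the objective; and
4. the minimax order for all Matérn kernels on $\mathbb R^d$.

All proofs are in the appendix.

## 2 Notation and Preliminaries

Let $\mathcal H$ be a real separable RKHS with norm $\|\cdot\|$. A *design* is the empirical probability measure $\mu$ of a finite sample. For $R>0$, put
$$q_\mu(f)=\|f\|^2+R\int f^2\,d\mu,\qquad q_0(f)=\|f\|^2 .$$

A *coordinate system* is a bounded linear bijection $c=(c_i)_{i\in\mathcal I}:\mathcal H\to\ell^2(\mathcal I)$. In finite dimension this is an arbitrary basis. A *diagonal form* is $P(f)=\sum_i\gamma_i c_i(f)^2$ with all $\gamma_i>0$.

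**Definition 1 (Worst-case condition numbers).** Let
$$\kappa(c,\mu)=\inf\{\kappa:\ q_\mu\le P\le\kappa\, q_\mu\text{ for some diagonal form }P\},$$
and set
$$\kappa_{\rm diag}(c)=\sup_{\text{designs }\mu}\kappa(c,\mu),\qquad \kappa_0(c)=\kappa(c,0).$$
Define $\kappa_{\rm sc}(c)$ like $\kappa_{\rm diag}(c)$, but allow only forms whose weights $\gamma_i$ are all equal.

If $\mathbf H_\mu$ is the matrix of $q_\mu$ in the coordinates $c$, then $\kappa_{\rm sc}(c)=\sup_\mu\kappa_2(\mathbf H_\mu)$. Likewise, $\kappa(c,\mu)$ is the infimum of $\kappa_2(\boldsymbol\Gamma^{-1/2}\mathbf H_\mu\boldsymbol\Gamma^{-1/2})$ over positive diagonal $\boldsymbol\Gamma$. It governs gradient descent with step sizes proportional to $1/\gamma_i$. The coordinates may depend on $\mathcal H$ and $R$. Only the step sizes may depend on $\mu$.

For $S\subset\mathcal I$, let $\Pi_S$ set the coordinates outside $S$ to zero. Since $P(\Pi_Sf)\le P(f)$ for every diagonal form,
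$$\|\Pi_Sf\|^2\le\kappa(c,\mu)\,q_\mu(f) \tag{2}$$
for every design $\mu$ and for $\mu=0$.

**The Brownian model.** Let $G=2m\ge4$. The space $\mathcal H_h^0$ consists of the continuous functions on $[-A,A]$ that vanish at $0$ and are affine on each of $G$ equal cells. The objective is
$$L(f)=\frac1{2n}\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\frac\rho2\int_{-A}^A f'^2 .$$
Rescale the interval to $[-1,1]$, so that the mesh size is $h=1/m$, and put $\|f\|^2=\int_{-1}^1f'^2$. The Hessian form of $L$ is then $R^{-1}q_\mu$ with $R=A/\rho$. We use this normalization throughout.

Cauchy–Schwarz gives two standard bounds for an interval $J=[x,y]$:
$$\big(f(y)-f(x)\big)^2\le|J|\int_Jf'^2,\qquad
\max_J e^2\le\frac{|J|}4\int_Je'^2\quad\text{if }e(x)=e(y)=0 . \tag{3}$$

## 3 Two-Level Coordinate Representation

**Definition 2 (Two-level coordinates).** Let $1\le N\le m$. Divide each half of the grid into $N$ blocks of $\lfloor m/N\rfloor$ or $\lceil m/N\rceil$ consecutive cells. Denote the block endpoints by $z_{-N}<\dots<z_0=0<\dots<z_N$, and the hat functions of this coarse mesh by $\varphi_j$. Write
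$$f=g+e,\qquad g=\sum_{j\ne0}a_j\varphi_j,\qquad a_j=f(z_j).$$
Split each block recursively at a grid node nearest its midpoint, until only single cells remain. To each split attach the unit-energy hat function supported on the interval being split, with its peak at the splitting node. The coordinates $c^{(N)}$ consist of the $2N$ values $a_j$ and the $G-2N$ coefficients of $e$ in these hats.

The case $N=m$ gives nodal coordinates. The smallest and largest block lengths $H_-$ and $H_+$ satisfy $1/(2N)\le H_-\le H_+\le2/N$.

The step sizes use the data only through the histogram $\mu_j=\int\varphi_j\,d\mu$. Define
$$P_\mu(f)=\sum_{j\neq0}(\alpha_j+2R\mu_j)\,a_j^2+\Big(1+\frac{RH_+}2\Big)\|e\|^2,
\qquad\alpha_j=\sum_{\text{blocks }J\ni z_j}\frac2{|J|}. \tag{4}$$

**Proposition 1 (Sample-uniform conditioning).** *The map $c^{(N)}$ is a coordinate system, and $P_\mu$ is diagonal in it. For every probability measure $\mu$ on $[-1,1]$,*
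$$q_\mu\le P_\mu\le\kappa_N\,q_\mu,\qquad
\kappa_N=\max\Big\{4,\ \frac2{H_-^2}+\frac{RH_+}2,\ 1+\frac{3RH_+}2\Big\}.$$
*Moreover, $\kappa_0(c^{(N)})\le2/H_-^2\le8N^2$.*

*Let $\gamma_i$ be the weights in (4). Gradient descent on $L$ with step sizes $R/\gamma_i$ costs $O(n+G)$ operations per iteration. Each iteration multiplies $L-\min L$ by at most $(1-1/\kappa_N)^2$.*

For example, let $R=2\cdot10^6$ and let $N=100$ divide $m$. Then $\kappa_N=30{,}001$, while the bound (1) is $2{,}000{,}001$.

## 4 Coordinates and Step Sizes

Proposition 1 balances a term of order $N^2$ against a term of order $R/N$. To show that every basis faces this balance, we must find spatial structure in coordinates that need not be local. The next lemma does so in any RKHS.

**Lemma 1 (Good conditioning forces localization).** *Let $X_0$ be a finite set of points, and let $u\in\mathcal H$ equal $1$ on $X_0$. Suppose that $T>0$ and finite sets $\mathcal T_x\subset\mathcal H$, $x\in X_0$, satisfy:*

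- *(T1) for distinct $x,y\in X_0$, some $g\in\mathcal T_x\cap\mathcal T_y$ has $|g(x)-g(y)|\ge1$;*
- *(T2) $\sum_{g\in\mathcal T_x}\|g-g(x)u\|^2\le T$ for every $x\in X_0$.*

*If $\kappa_{\rm diag}(c)<R/(64T)$, then $|X_0|\le\dim\mathcal H$, and for every $B\subset X_0$ there is $S\subset\mathcal I$ with*
$$|(\Pi_Su)(x)-\mathbf 1_B(x)|\le\tfrac14\qquad(x\in X_0).$$

Thus deleting coordinates of the flat function $u$ can produce a rapidly oscillating function. By (2), this forces a large condition number.

**Proposition 2 (Lower bound for every basis).** *Every coordinate system of $\mathcal H_h^0$ satisfies*
$$\kappa_{\rm diag}(c)\ge\frac{R}{20000\,\min\{G,\ 4\sqrt{\kappa_0(c)}\}}.$$

The two propositions give the main result.

**Theorem 1 (Minimax conditioning).** *Let $G\ge4$ be even, let $A,\rho>0$, and put*
$$R=A/\rho,\qquad\Phi=\max\{1,\ R^{2/3},\ R/G\}.$$

*(i) For $N=\min\{m,\max\{1,\lfloor R^{1/3}\rfloor\}\}$, we have $\kappa_{\rm diag}(c^{(N)})\le\kappa_N\le10\,\Phi$.*

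*(ii) Every coordinate system satisfies $\kappa_{\rm diag}(c)\ge\Phi/20000$.*

*(iii) For scalar steps, $\min_c\kappa_{\rm sc}(c)=1+R$. Increment coordinates attain the minimum.*

For $1\le R\le G^3$, the optimal order is therefore $(A/\rho)^{2/3}$, independently of the grid. Part (iii) shows that the improvement needs sample-dependent ratios between step sizes, since fixed ratios can be absorbed into the basis.

**Corollary 1 (Ranking of the standard coordinates).**

*(i) Increment coordinates have $\kappa_{\rm diag}=1+R$ exactly.*

*(ii) Every basis orthogonal for the Brownian energy has $\kappa_{\rm diag}=\Theta(1+R)$. This includes the block DCT-VIII spectral basis.*

*(iii) Nodal coordinates have $\kappa_{\rm diag}=\Theta(G^2+R/G)$.*

Two-level coordinates beat all three by an unbounded factor as $R\to\infty$ and $G/R^{1/3}\to\infty$. Part (ii) is one end of a trade-off: conditioning the regularizer well limits how well the full objective can be conditioned.

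**Corollary 2 (Sharp trade-off).** *For $K\ge1$, let $\Phi_K=\max\{\Phi,R/\sqrt K\}$. Then*
$$\frac{\Phi_K}{80000}\le\inf\{\kappa_{\rm diag}(c):\kappa_0(c)\le K\}\le20\,\Phi_K .$$

*Remark (Nonlinear coordinates).* Let $f=\Psi(\theta)$ be a sample-independent $C^2$ local diffeomorphism with $\Psi(\theta_0)=0$. If all targets are zero, then $\theta_0$ is a minimizer for every design. The Hessian there equals the Hessian in the linear coordinates $D\Psi(\theta_0)^{-1}$. Hence the lower bounds in Theorem 1 also apply to the worst-case Hessian at the minimizer in such parameterizations.

## 5 Matérn Kernels in Every Dimension

Let $s>d/2$ and $\mathcal H=H^s(\mathbb R^d)$, with
$$\|f\|^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi,\qquad\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx .$$
Its reproducing kernel $k$ is the Matérn kernel of smoothness $\nu=s-d/2$. Kernel ridge regression with weight $\rho$ corresponds to $R=1/\rho$. Designs are arbitrary finite samples in $\mathbb R^d$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $s$ and $d$.

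**Theorem 2 (Minimax conditioning for Matérn kernels).** *For $R\ge1$, we have $\inf_c\kappa_{\rm sc}(c)\asymp R$, whereas*
$$\inf_c\kappa_{\rm diag}(c)\asymp
\begin{cases}
R^{s/(s+\nu)},&0<\nu<1,\\
\big(R\log(eR)\big)^{s/(s+1)},&\nu=1,\\
R^{s/(s+1)},&\nu>1.
\end{cases}$$

The case $d=s=1$ has the Brownian exponent $2/3$. For every fixed $s$ and $d$, coordinatewise steps in suitable coordinates save a power of $R$, and no coordinates give a bound uniform in $R$.

## 6 Conclusion

The best coordinates of the finite Brownian RKHS depend on which step sizes the optimizer may use. Increments are exactly minimax for a scalar step, and their worst case does not improve with coordinatewise steps. Two-level coordinates lower the order from $A/\rho$ to $(A/\rho)^{2/3}$ on fine grids, and no equivalent representation has a better order. The same argument settles the Matérn family.

**Limitations.** The results concern worst-case condition numbers. They are not iteration lower bounds for Adam or other methods with time-varying steps. They do not cover redundant representations or sample-dependent bases. In particular, a single one-dimensional problem can be solved directly by tridiagonal elimination. Fixed coordinates matter when a profile is one part of a larger model and its inputs change during training, and we prove no rate for such nonlinear models. The absolute constants are not optimized, and we report no experiments.

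## Appendix A. Proofs of the Brownian Results

### A.1 Proof of Proposition 1

**Coordinates.** Take two of the hats attached to splits. Either their supports have disjoint interiors, or one is supported in an interval on which the other is affine. The derivative of a hat has integral zero, so the hats are orthonormal. A block of $r$ cells has $r-1$ splits. The hats are therefore a basis of the subspace of functions vanishing at all $z_j$.

It follows that $c^{(N)}$ is a coordinate system and that $\|e\|^2$ is the sum of the squared hat coefficients. Hence $P_\mu$ is diagonal. Since $g$ is affine on each block and $e$ vanishes at its ends,
$$\|f\|^2=\|g\|^2+\|e\|^2 .$$

**The bound $q_\mu\le P_\mu$.** Put $a_0=0$. Summing $(a_j-a_{j-1})^2\le2a_j^2+2a_{j-1}^2$, divided by the block length, gives $\|g\|^2\le\sum_j\alpha_ja_j^2$. The $\varphi_j$ form a nonnegative partition of unity. By convexity and (3),
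$$f(x)^2\le2g(x)^2+2e(x)^2\le2\sum_j\varphi_j(x)a_j^2+\frac{H_+}2\|e\|^2 .$$
Integrating against $R\mu$ and adding the energy gives $q_\mu\le P_\mu$.

**The bound $P_\mu\le\kappa_Nq_\mu$.** For $j>0$, (3) gives $a_j^2\le z_j\int_0^1g'^2$. Also,
$$\sum_{j>0}\alpha_jz_j=\sum_{j=1}^N\frac{2(z_j+z_{j-1})}{z_j-z_{j-1}}
=\sum_{j=1}^N\frac{2(z_j^2-z_{j-1}^2)}{(z_j-z_{j-1})^2}\le\frac2{H_-^2}.$$
The same argument applies to the negative half, so
$$\sum_j\alpha_ja_j^2\le\frac2{H_-^2}\|g\|^2 . \tag{5}$$
Let $x=(1-\theta)z_{j-1}+\theta z_j$ with $\theta\in[0,1]$. Then
$$\sum_l\varphi_l(x)a_l^2\overset{(a)}=g(x)^2+\theta(1-\theta)(a_j-a_{j-1})^2
\overset{(b)}\le2f(x)^2+\frac{H_+}2\|e\|^2+\frac{H_+}4\|g\|^2 .$$
Step (a) is the variance identity for a two-point distribution. Step (b) uses $g=f-e$ and both parts of (3). Integrate against $2R\mu$ and use (5):
$$P_\mu(f)\le4R\int f^2d\mu+\Big(\frac2{H_-^2}+\frac{RH_+}2\Big)\|g\|^2+\Big(1+\frac{3RH_+}2\Big)\|e\|^2\le\kappa_Nq_\mu(f).$$
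The diagonal form $\sum_j\alpha_ja_j^2+\|e\|^2$ lies between $\|f\|^2$ and $2H_-^{-2}\|f\|^2$. This gives the bound on $\kappa_0$.

**Gradient descent.** The error is multiplied by $\mathbf I-\boldsymbol\Gamma^{-1}\mathbf H_\mu$, where $\boldsymbol\Gamma=\operatorname{diag}(\gamma_i)$. This matrix is self-adjoint for $q_\mu$ and has spectrum in $[0,1-1/\kappa_N]$. The objective gap is $q_\mu(\text{error})/(2R)$, which gives the stated factor.

Nodal values are recovered from $c^{(N)}$ in the order of the splits. Each new value is a linear combination of two known values and one coefficient. This map and its transpose cost $O(G)$. The nodal gradient and the histogram cost $O(n+G)$. $\square$

### A.2 Proof of Lemma 1

Assign to each $x\in X_0$ the index set
$$S_x=\Big\{i:\ c_i(u)\ne0,\ \ \Big|\frac{c_i(g)}{c_i(u)}-g(x)\Big|<\frac12\ \text{ for all }g\in\mathcal T_x\Big\}.$$
By (T1) and the triangle inequality, these sets are pairwise disjoint. By definition,
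$$c_i(u)^2\le4\sum_{g\in\mathcal T_x}c_i\big(g-g(x)u\big)^2\qquad(i\notin S_x). \tag{6}$$

Fix $x$ and consider the one-point design $\delta_x$. By hypothesis, some diagonal form satisfies $q_{\delta_x}\le P\le\frac R{64T}q_{\delta_x}$. For any $S$ disjoint from $S_x$,
$$R\,(\Pi_Su)(x)^2\overset{(a)}\le P(\Pi_Su)
\overset{(b)}\le4\sum_{g\in\mathcal T_x}P\big(g-g(x)u\big)
\overset{(c)}\le\frac R{16T}\sum_{g\in\mathcal T_x}\|g-g(x)u\|^2\overset{(d)}\le\frac R{16}.$$
Step (a) uses $q_{\delta_x}\le P$, and (b) uses (6). Step (c) uses the upper bound on $P$ and the fact that $g-g(x)u$ vanishes at $x$. Step (d) is (T2). Therefore
$$S\cap S_x=\emptyset\quad\Longrightarrow\quad|(\Pi_Su)(x)|\le\tfrac14 . \tag{7}$$

If $S_x$ were empty, (7) with $S=\mathcal I$ would contradict $u(x)=1$. The sets $S_x$ are thus nonempty and disjoint, so $|X_0|\le\dim\mathcal H$.

Given $B$, put $S=\bigcup_{x\in B}S_x$. For $x\notin B$, apply (7) to $S$. For $x\in B$, apply it to $\mathcal I\setminus S$ and use $\Pi_{\mathcal I\setminus S}u=u-\Pi_Su$. $\square$

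### A.3 Proof of Proposition 2

Write $\kappa_0=\kappa_0(c)\ge1$, and set
$$M=\min\{G,\lfloor\sqrt{8\kappa_0}\rfloor+1\}\le\min\{G,4\sqrt{\kappa_0}\}.$$
Let $b=\lfloor m/2\rfloor/m$, a grid node in $[1/3,1/2]$. Define
$$u(t)=\frac{\min\{\max\{t,0\},b\}}b,\qquad\ell=\frac{1-b}M,\qquad x_j=b+j\ell\quad(0\le j\le M).$$
Then $u\in\mathcal H_h^0$, $\|u\|^2=1/b$, and $u=1$ on $X_0=\{x_0,\dots,x_M\}$. Also $\ell\ge1/(2M)\ge h/4$. The points $x_j$ need not be grid nodes.

**Test functions.** For integers $r,i\ge0$ with $(i+1)2^r\le M$, call $J=[x_{i2^r},x_{(i+1)2^r}]$ an interval of level $r$. Let $J^+\subset[b,1]$ be the smallest union of grid cells containing $J$, so that $|J^+|\le|J|+2h$. Put
$$g_J(t)=\frac{|J^+\cap(-\infty,t]|}{|J|}.$$
This function belongs to $\mathcal H_h^0$, is nondecreasing, and increases by $1$ across $J$.

At each level, select the two intervals nearest to $x_j$ among those contained in $[x_j,1]$, and the two nearest among those contained in $[b,x_j]$. If fewer exist, select all of them. Let $\mathcal T_{x_j}$ consist of the corresponding functions $g_J$.

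**Condition (T1).** Let $j<l$, and let $J\subset[x_j,x_l]$ have the largest possible level $r$. Any three consecutive intervals of level $r$ contain one of level $r+1$. Hence $[x_j,x_l]$ contains at most two intervals of level $r$, and $J$ is selected for both $x_j$ and $x_l$. Moreover, $g_J(x_l)-g_J(x_j)\ge1$.

**Condition (T2).** The derivatives of $g_J$ and $u$ have essentially disjoint supports, and $0\le g_J\le|J^+|/|J|$. For $J$ of level $r$ and any $x$,
$$\|g_J-g_J(x)u\|^2\le\frac{|J^+|}{|J|^2}\Big(1+\frac{|J^+|}b\Big)
\le3\,\frac{|J|+2h}{|J|^2}\le\frac3\ell\big(2^{-r}+8\cdot4^{-r}\big).$$
We used $|J^+|\le1-b$, $b\ge1/3$, and $h\le4\ell$. At most four intervals are selected per level. The sum in (T2) is therefore at most
$$\frac{12}\ell\Big(2+\frac{32}3\Big)=\frac{152}\ell\le304M=:T.$$

**Conclusion.** Suppose that $\kappa_{\rm diag}(c)<R/(64T)$. Lemma 1 gives $M+1\le G$. By the definition of $M$, this forces $M^2>8\kappa_0$.

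Apply the lemma with $B=\{x_j:j\text{ even}\}$. The resulting function $F=\Pi_Su$ satisfies $|F(x_{j+1})-F(x_j)|\ge1/2$ for all $j<M$. By (2) with $\mu=0$ and by (3),
$$\frac{\kappa_0}b\ge\|F\|^2\ge\frac M{4\ell}=\frac{M^2}{4(1-b)}.$$
Since $b/(1-b)\ge1/2$, we get $8\kappa_0\ge M^2$, a contradiction. Hence $\kappa_{\rm diag}(c)\ge R/(19456M)$, which implies the claim. $\square$

### A.4 Proof of Theorem 1

(i) The chosen $N$ satisfies $N^2\le\Phi$. Since $\max\{1,\lfloor t\rfloor\}\ge t/2$ for $t>0$, it also satisfies
$$R/N\le\max\{2R/G,\,2R^{2/3}\}\le2\Phi.$$
The bounds on $H_\pm$ give, for every $N$,
$$\kappa_N\le\max\{4,\ 8N^2+R/N,\ 1+3R/N\}. \tag{8}$$
For the chosen $N$, the right side is at most $10\Phi$.

(ii) Write $\kappa=\kappa_{\rm diag}(c)\ge1$. All functions vanish at the anchor, so $q_{\delta_0}=q_0$ and $\kappa_0(c)\le\kappa$. Proposition 2 now gives
$$\kappa\ge\frac R{20000\,G},\qquad\kappa^{3/2}\ge\frac R{80000}.$$
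The second inequality implies $\kappa\ge R^{2/3}/2000$.

(iii) By (3), $f(x)^2\le\|f\|^2$, so
$$\|f\|^2\le q_\mu(f)\le(1+R)\|f\|^2 . \tag{9}$$
The increment vector $\mathbf w$ satisfies $\|f\|^2=m\|\mathbf w\|_2^2$. This recovers the upper bound (1).

For the lower bound, fix any $c$ and let $f_\pm(t)=\max\{\pm t,0\}$. By symmetry, assume $\|c(f_+)\|_2\le\|c(f_-)\|_2$. If $P=\gamma\|c(\cdot)\|_2^2$ and $q_{\delta_1}\le P\le\kappa q_{\delta_1}$, then
$$1+R=q_{\delta_1}(f_+)\le P(f_+)\le P(f_-)\le\kappa\,q_{\delta_1}(f_-)=\kappa.\qquad\square$$

### A.5 Proof of Corollary 1

If the energy is diagonal in $c$, then $\kappa_0(c)=1$, and (9) gives $\kappa_{\rm diag}(c)\le1+R$. Proposition 2 gives $\kappa_{\rm diag}(c)\ge\max\{1,R/80000\}$. This proves (ii) and the upper bound in (i).

For the lower bound in (i), restrict to functions supported in $[0,1]$, with increments $\mathbf w\in\mathbb R^m$. There
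$$q_{\delta_1}=m\|\mathbf w\|_2^2+R\Big(\sum_iw_i\Big)^2.$$
This form is invariant under permutations. Its eigenvalues are $m$ and $m(1+R)$, and both occur because $m\ge2$. Averaging $q_{\delta_1}\le P\le\kappa q_{\delta_1}$ over permutations replaces a diagonal $P$ by a multiple of $\|\mathbf w\|_2^2$. Hence $\kappa\ge1+R$.

For (iii), the upper bound is (8) with $N=m$. Proposition 2 gives the lower bound of order $R/G$. Finally, alternate the signs of the nodal values of $f_+$. This leaves every diagonal form unchanged, but raises the energy from $1$ to
$$\frac1m\sum_{j=1}^m(2j-1)^2=\frac{G^2-1}3.$$
Thus $\kappa_{\rm diag}\ge\kappa_0\ge(G^2-1)/3$. $\square$

### A.6 Proof of Corollary 2

The lower bound follows from Proposition 2 and Theorem 1(ii).

If $K<8$, increment coordinates have $\kappa_0=1$ and $\kappa_{\rm diag}=1+R\le4\Phi_K$. If $K\ge8$, take $N$ from Theorem 1(i) and put $N'=\min\{N,\lfloor\sqrt{K/8}\rfloor\}$. Proposition 1 gives $\kappa_0(c^{(N')})\le K$. Also $N'^2\le\Phi$ and
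$$R/N'\le\max\{2\Phi,\ 2\sqrt8\,R/\sqrt K\}\le6\Phi_K.$$
By (8), $\kappa_{N'}\le19\Phi_K$. $\square$

## Appendix B. Proof of Theorem 2

**Scalar steps.** An orthonormal basis has $\kappa_{\rm sc}\le1+Rk(0,0)$. For the lower bound, let $f_\pm$ be disjointly supported translates of a smooth bump, with $f_\pm(x_\pm)=1$. The argument for Theorem 1(iii), with designs $\delta_{x_\pm}$, gives $\kappa_{\rm sc}(c)\ge1+R/\|f_+\|^2$.

**Choice of scale.** For $0<t\le1$, let
$$\omega(t)=\begin{cases}t^\nu,&\nu<1,\\ t\sqrt{\log(e/t)},&\nu=1,\\ t,&\nu>1.\end{cases}$$
With $\beta=\min\{\nu,1/2\}$, the function $\omega(t)/t^\beta$ is nondecreasing. Let $\ell\in(0,1]$ be the unique solution of
$$R\,\omega(\ell)^2=\ell^{-2s}. \tag{10}$$
Then $\ell^{-2s}$ has the order stated in the theorem. For $\nu=1$ this uses $\log(e/\ell)\asymp\log(eR)$. It remains to prove $\inf_c\kappa_{\rm diag}(c)\asymp\ell^{-2s}$.

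Write $k_x=k(\cdot,x)$ and $\varrho(x,y)=\|k_x-k_y\|$, so that $|f(x)-f(y)|\le\varrho(x,y)\|f\|$. We use Lemmas C1 and C2 below.

### B.1 Upper bound

Put $a_j=f(\ell j)$ for $j\in\mathbb Z^d$, and $e=f-Ea$, where $E$ is the interpolation map of Lemma C1. Then $e$ lies in the closed subspace $W$ of functions vanishing on $\ell\mathbb Z^d$. Lemma C1 gives
$$\|a\|_2^2\lesssim\ell^{-d}\|f\|^2,\qquad\|e\|\lesssim\|f\|,\qquad\|f\|^2\lesssim\ell^{d-2s}\|a\|_2^2+\|e\|^2 . \tag{11}$$
The map $f\mapsto(a,e)$ is a bounded bijection onto $\ell^2(\mathbb Z^d)\oplus W$, with inverse $(a,e)\mapsto Ea+e$. Take as coordinates the $a_j$ and the coefficients of $e$ in an orthonormal basis of $W$.

Let $\Lambda_j(x)=\Lambda(x/\ell-j)$ and $\mu_j=\int|\Lambda_j|\,d\mu$. Consider the diagonal form
$$P(f)=\sum_j(\ell^{d-2s}+R\mu_j)a_j^2+\big(1+R\omega(\ell)^2\big)\|e\|^2 .$$
Since $\Lambda$ is a Schwartz function,
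$$\sum_j|\Lambda_j(x)|\,(1+|x/\ell-j|)^2\lesssim1 . \tag{12}$$

Comparing $x$ with a nearest lattice point, Lemma C2 gives $e(x)^2\lesssim\omega(\ell)^2\|e\|^2$. By Cauchy–Schwarz and (12),
$$f(x)^2\lesssim\sum_j|\Lambda_j(x)|a_j^2+\omega(\ell)^2\|e\|^2.$$
Together with (11), this proves $q_\mu\lesssim P$.

In the other direction, $a_j^2\le2f(x)^2+2\varrho(x,\ell j)^2\|f\|^2$. Lemma C2 and (12) give
$$\sum_j|\Lambda_j(x)|a_j^2\lesssim f(x)^2+\omega(\ell)^2\|f\|^2 .$$
Using (11) and then (10),
$$P(f)\lesssim\big(\ell^{-2s}+R\omega(\ell)^2\big)\|f\|^2+R\int f^2d\mu\lesssim\ell^{-2s}q_\mu(f).$$
Hence $\kappa_{\rm diag}\lesssim\ell^{-2s}$.

### B.2 Lower bound

Since $\kappa_{\rm diag}\ge1$, we may assume that $\ell$ is smaller than a constant depending on $s$ and $d$. Let $Q=[0,d^{-1/2}]^d$, which has diameter $1$, and let $X_0=Q\cap\ell\mathbb Z^d$. Fix a smooth compactly supported $u$ equal to $1$ on $Q$.

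**Test functions.** We use nets at dyadic scales, as in classical chaining. Let $t_0$ be one fifth of the smallest $\varrho$-distance between distinct points of $X_0$. By Lemma C2, $t_0\gtrsim\omega(\ell)$. For each $t=2^rt_0$, $r\ge0$, choose a maximal set $Y_t\subset X_0$ whose pairwise $\varrho$-distances exceed $t$.

Let $\mathcal T_x$ consist of the functions
$$g_{t,y,y'}=\frac{k_y-k_{y'}}{t\,\varrho(y,y')},$$
for all such $t$ and all distinct $y,y'\in Y_t$ within $\varrho$-distance $11t$ of $x$. Each has norm $1/t$. The set $\mathcal T_x$ is finite because $Y_t$ is a singleton for large $t$.

**Condition (T1).** For distinct $x,x'\in X_0$, choose $t$ with $5t\le\varrho(x,x')<10t$. By maximality, there are $y,y'\in Y_t$ within distance $t$ of $x,x'$, respectively. Then $\varrho(y,y')\ge3t$, and $g=g_{t,y,y'}$ belongs to $\mathcal T_x\cap\mathcal T_{x'}$. Moreover,
$$g(x)-g(x')\ge g(y)-g(y')-2=\varrho(y,y')/t-2\ge1 .$$

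**Condition (T2).** Suppose that at least two points of $Y_t$ lie within $\varrho$-distance $11t$ of $x$. Let $\sigma$ and $D$ be the smallest and largest Euclidean distances between such points. Lemma C2 gives $\omega(D)\lesssim t\lesssim\omega(\sigma)$. Therefore $(D/\sigma)^\beta\le\omega(D)/\omega(\sigma)\lesssim1$.

By a volume comparison, the number of these points is $O(1)$. So each scale contributes $O(1)$ functions to $\mathcal T_x$. Since $\|g-g(x)u\|\lesssim\|g\|$, condition (T2) holds with
$$T\lesssim\sum_{r\ge0}(2^rt_0)^{-2}\lesssim\omega(\ell)^{-2}.$$

**Conclusion.** If $\kappa_{\rm diag}(c)\ge R/(64T)$, the claim follows from (10). Otherwise, Lemma 1 gives $F=\Pi_Su$ with
$$\Big|F(\ell j)-\frac{1+(-1)^{j_1}}2\Big|\le\frac14\qquad(\ell j\in Q).$$
Applying (2) to a one-point design outside the support of $u$ gives $\|F\|^2\le\kappa_{\rm diag}(c)\|u\|^2$.

Let $p=\lceil s\rceil$ and $\Delta F(x)=F(x+\ell\mathbf e_1)-F(x)$. There are $\gtrsim\ell^{-d}$ lattice points $x$ with both $x$ and $x+p\ell\mathbf e_1$ in $Q$. At each of them,
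$$|\Delta^pF(x)|\ge2^{p-1}-2^p/4=2^{p-2}.$$
Lemma C1(i) now yields
$$1\lesssim\ell^d\sum_j\big(\Delta^pF(\ell j)\big)^2
\lesssim\int(1+\ell^2|\xi|^2)^s\,|e^{2\pi i\ell\xi_1}-1|^{2p}\,|\hat F|^2d\xi\lesssim\ell^{2s}\|F\|^2 .$$
For the last step, the weight is $O((\ell|\xi|)^{2p})$ when $\ell|\xi|\le1$ and $O((\ell|\xi|)^{2s})$ otherwise, and $p\ge s$. Hence $\kappa_{\rm diag}(c)\gtrsim\ell^{-2s}$. $\square$

## Appendix C. Internal Lemmas

Both lemmas are standard Fourier estimates. We include proofs to confirm that the constants do not depend on $\ell\in(0,1]$.

**Lemma C1 (Sampling and interpolation).** *Let $f\in H^s(\mathbb R^d)$.*

*(i) $\ell^d\sum_jf(\ell j)^2\lesssim\int(1+\ell^2|\xi|^2)^s|\hat f|^2d\xi$.*

*(ii) There is a real Schwartz function $\Lambda$, independent of $\ell$, with $\Lambda(0)=1$ and $\Lambda(j)=0$ for $j\in\mathbb Z^d\setminus\{0\}$, such that $Ea=\sum_ja_j\Lambda(\cdot/\ell-j)$ satisfies $\|Ea\|^2\lesssim\ell^{d-2s}\|a\|_2^2$. If $a_j=f(\ell j)$, then $\|Ea\|\lesssim\|f\|$.*

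*Proof.* Since $s>d/2$, we have $\hat f\in L^1$. The periodization $f^\sharp(\xi)=\sum_{n\in\mathbb Z^d}\hat f(\xi+n/\ell)$ has Fourier series $\ell^d\sum_jf(\ell j)e^{-2\pi i\ell j\cdot\xi}$. Cauchy–Schwarz and $s>d/2$ give
$$|f^\sharp(\xi)|^2\lesssim\sum_n(1+|\ell\xi+n|^2)^s|\hat f(\xi+n/\ell)|^2 .$$
Integrating over one period and applying Parseval's identity proves (i).

For (ii), choose a smooth even $\chi\ge0$, supported in $(-3/4,3/4)^d$, with $\sum_n\chi(\cdot+n)=1$. Then $\chi=1$ on $[-1/4,1/4]^d$. Let $\hat\Lambda=\chi$. Periodization gives the stated lattice values of $\Lambda$. Moreover,
$$\widehat{Ea}(\xi)=\ell^d\chi(\ell\xi)\sum_ja_je^{-2\pi i\ell j\cdot\xi}.$$
On its support, $(1+|\xi|^2)^s\lesssim\ell^{-2s}$. Parseval's identity gives the first bound.

Now let $a_j=f(\ell j)$, so that $\widehat{Ea}=\chi(\ell\,\cdot)f^\sharp$. Split $f=f_1+f_2$ orthogonally, where $\hat f_1$ is the restriction of $\hat f$ to $\{\|\ell\xi\|_\infty\le1/4\}$. The properties of $\chi$ show that interpolation reproduces $f_1$. On the support of $\hat f_2$ we have $1+\ell^2|\xi|^2\lesssim\ell^2|\xi|^2$. Part (i) therefore gives $\sum_jf_2(\ell j)^2\lesssim\ell^{2s-d}\|f_2\|^2$. By the first bound, the interpolant of $f_2$ has norm $\lesssim\|f_2\|$. $\square$

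**Lemma C2 (Kernel distance).** *For $0<|x-y|\le1$, we have $\varrho(x,y)\asymp\omega(|x-y|)$. For all $x,y$,*
$$\varrho(x,y)\lesssim(1+|x-y|/\ell)\,\omega(\ell).$$

*Proof.* With $z=x-y$,
$$\varrho(x,y)^2=\int4\sin^2(\pi z\cdot\xi)\,(1+|\xi|^2)^{-s}d\xi .$$
On $|\xi|\le1/(2|z|)$, we have $\sin^2(\pi z\cdot\xi)\asymp(z\cdot\xi)^2$. For $|z|\le1$, this region contributes an amount comparable to
$$|z|^2\int_0^{1/(2|z|)}r^{d+1}(1+r^2)^{-s}dr\asymp\omega(|z|)^2 .$$
The remaining region contributes $O(|z|^{2\nu})=O(\omega(|z|)^2)$. This proves the first claim. For the second, divide the segment from $x$ to $y$ into $\lceil|z|/\ell\rceil$ equal pieces and apply the triangle inequality. $\square$
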